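# A short proof of the accuracy formula for retrieval from superposition

Claude

*Autonomous unpublished manuscript*

**Running title:** Retrieval accuracy without independence assumptions

## Abstract

Vector symbolic architectures store a sequence of tokens as one high-dimensional vector. Frady, Kleyko and Sommer (2017) found that a single Gaussian integral describes how accurately a token can be read back, whatever the distribution of the code. For $M$ tokens in $N$ neurons, its signal-to-noise ratio is $\sqrt{N/M}$. Their derivation treats dependent terms as independent. Here we give a short, complete proof based on one observation: once the mean of the code vectors is held fixed, the crosstalk that affects the readout is asymptotically Gaussian. This determines the exact large-network accuracy, for unitary and contracting weights at once. For an alphabet of $D$ tokens, it differs from the published formula by at most $1/(D-1)^2$. An example shows that an error term is unavoidable, so the formula cannot be proved as an exact limit for every fixed alphabet.

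## 1 Introduction

In *vector symbolic architectures* (VSA), symbols are random vectors, and structured data are built from them by algebraic operations (Plate, 2003; Kanerva, 2009; Gallant and Okaywe, 2013). To store a sequence, each code vector is rotated according to its position and the results are added. To retrieve a token, the rotation is undone and the sum is compared with the codebook. All other stored tokens then act as crosstalk.

Frady et al. (2017), referred to below as FKS, expressed this scheme as a linear recurrent network. Their main result is a universal formula for the probability of correct retrieval, from which they computed a capacity of about half a bit per neuron. The derivation makes two assumptions: each readout score is a sum of $N$ independent terms, and the scores of different tokens are independent. Neither follows from the conditions on the network, because the same $D$ code vectors are used again and again.

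In this study, we prove the formula without tracking these dependencies term by term. We replace the code by a Gaussian one and split off the mean code vector. The remaining crosstalk has centered random coefficients, and one Gaussian integral gives its distribution. The whole argument is in Results 2.2.

The proof also identifies what the independence assumptions miss. The mean code vector makes the noise level slightly random. For unitary weights and the 27-token alphabet of FKS, this changes the limiting accuracy by less than $0.0006$.

## 2 Results

### 2.1 Storing and reading out a token sequence

Let $\Phi\in\mathbb R^{N\times D}$ be the codebook, with columns $\Phi_d$. The recurrent weights are $\lambda U$, where $U$ is orthogonal and $0<\lambda\le1$. The tokens $a_0,\dots,a_{M-1}$ are indexed by age. They are uniform on $\{1,\dots,D\}$ and independent of each other and of $\Phi$. Starting from zero, the linear network reaches the state

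$$x=\sum_{k=0}^{M-1}\lambda^kU^k\Phi_{a_k}.$$

To retrieve the token of age $K$, the readout selects the largest entry of $\Phi^\top U^{-K}x$. We rescale these scores by setting

$$L=\sum_{k=0}^{M-1}\lambda^{2k},\qquad c_k=\frac{\lambda^k}{\sqrt L},\qquad T_k=\frac{c_k}{\sqrt N}\,U^{k-K},\qquad h=\Phi^\top\sum_kT_k\Phi_{a_k}. \tag{1}$$

Thus $\sum_kc_k^2=1$, and the largest weight is $c_0=L^{-1/2}$. The number $L$ is the effective sequence length, equal to $M$ when $\lambda=1$. The *accuracy* $p_{corr}$ is the probability that $h_{a_K}>h_d$ for all $d\ne a_K$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $o_P(1)$ denotes a term that tends to zero in probability.

#### 2.1.1 Conditions on the network

Two conditions are used:

- **(A)** The entries of $\Phi$ are *independent and identically distributed*, with mean 0, variance 1 and finite fourth moment $\kappa$.
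- **(B)** The recurrent matrix has a *long cycle time*: $(U^m)_{ii}=0$ for all $i$ and $0<m<M$.

Condition (A) is conditions (6) and (7) of FKS for a centered code. Unit variance is a choice of scale, and their variance formula also needs the fourth moment. Centering is necessary (Methods 4.1).

Condition (B) follows from their condition (9), applied to the lags within the sequence. That condition makes $(U^m\Phi_d)_i$ and $(\Phi_d)_i$ independent, and the covariance of these two variables is $(U^m)_{ii}$.

By (B), the $i$-th rows of any $M$ consecutive powers of $U$ are orthonormal, and so are the $i$-th columns. Hence $L\le M\le N$, and

$$(T_kT_l^\top)_{ii}=(T_k^\top T_l)_{ii}=\delta_{kl}\,c_k^2/N. \tag{2}$$

#### 2.1.2 The accuracy formula

Let $Z_1,\dots,Z_D$ be independent standard Gaussians, with distribution function $\Psi$. The formula of FKS (their equations (13), (30) and (33)) is

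$$P_D(s)=\Pr\Big(Z_1+s>\max_{d>1}Z_d\Big)=\int_{-\infty}^{\infty}\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,\Psi(z+s)^{D-1}\,dz,\qquad s=\lambda^K\sqrt{N/L}. \tag{3}$$

For unitary weights, $s=\sqrt{N/M}$. To state the exact result, let $g$ be a standard Gaussian vector in $\mathbb R^N$ and define the *noise level* $\rho>0$ by

$$\rho^2=1-\frac1D+\frac{|Bg|^2}{D},\qquad B=\sum_kT_k. \tag{4}$$

By (2), $\|B\|_F=1$, so $E\rho^2=1$.

**Theorem.** *Fix $D\ge2$ and the distribution of the code entries. Take any sequence of networks satisfying (A) and (B) with $L\to\infty$, and any ages $0\le K<M$. Then*

$$p_{corr}=E\,P_D(s/\rho)+o(1), \tag{5}$$

*and*

$$|p_{corr}-P_D(s)|\le\frac{1}{(D-1)^2}+o(1). \tag{6}$$

*For $\lambda=1$, the numerator in (6) can be replaced by $0.4$.*

The sequence is arbitrary, so the $o(1)$ is uniform in $N,M,K,\lambda$ and $U$. It follows that $p_{corr}-P_D(s)\to0$ if $D$ tends to infinity sufficiently slowly with $L$. For fixed $D$, the first term in (6) cannot be omitted in general (Methods 4.1).

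### 2.2 Proof of the accuracy formula

Fix the target token $a_K=d'$. The term $k=K$ in (1) is $c_K\Phi^\top\Phi_{d'}/\sqrt N$. Its $d$-th entry has mean $s\,\delta_{dd'}$ and variance at most $\kappa c_K^2\to0$. Therefore

$$h_d=s\,\delta_{dd'}+n_d+o_P(1),\qquad n=\Phi^\top\sum_{k\ne K}T_k\Phi_{a_k}. \tag{7}$$

The readout depends only on differences of scores. We will show that, for each unit vector $t\in\mathbb R^D$ whose entries sum to zero and each real $\theta$,

$$E\,e^{\mathrm i\theta\,t^\top n}=E\,e^{-\theta^2\rho^2/2}+o(1). \tag{8}$$

#### 2.2.1 The code can be taken Gaussian

Condition on the tokens. Following Lindeberg (1922), replace the entries of $\Phi$ by independent standard Gaussians, one at a time.

For $k\ne K$, the matrix $T_k$ has zero diagonal. As a function of one entry $\xi=\Phi_{id}$, we therefore have $t^\top n=X+\xi Y$, where neither $X$ nor $Y$ involves $\xi$, and

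$$Y=t(d)\sum_{k\ne K}(T_k\Phi_{a_k})_i+\sum_{k\ne K:\ a_k=d}(T_k^\top\Phi t)_i .$$

By (2), each sum has uncorrelated terms and variance at most $1/N$. Since $Y$ is linear in the independent, centered entries, $EY^4\le\max(\kappa,3)(EY^2)^2$. Thus $E|Y|^3=O(N^{-3/2})$ at every stage of the replacement.

Expand $e^{\mathrm i\theta\xi Y}$ to second order. The old and new entries have the same first two moments, so one replacement changes $Ee^{\mathrm i\theta t^\top n}$ by $O(N^{-3/2})$. All $ND$ replacements change it by $O(N^{-1/2})$. It is therefore enough to prove (8) for a Gaussian codebook.

#### 2.2.2 Crosstalk for a fixed mean code vector

Complete $t_0=(1,\dots,1)/\sqrt D$ and $t_1=t$ to an orthonormal basis $t_0,\dots,t_{D-1}$. The vectors $u_j=\Phi t_j$ are independent standard Gaussians, and $u_0$ is $\sqrt D$ times the mean code vector. Substituting $\Phi_a=\sum_jt_j(a)u_j$ gives

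$$t^\top n=\sum_{j=0}^{D-1}u_1^\top A_ju_j,\qquad A_j=\sum_{k\ne K}t_j(a_k)\,T_k. \tag{9}$$

The matrix $A_0=(B-T_K)/\sqrt D$ does not depend on the tokens. For each $j\ge1$, the coefficients $t_j(a_k)$ are independent, centered and bounded by 1.

Condition on the tokens and on $u_0$. Then (9) has the form $v^\top z+z^\top Sz$ in the standard Gaussian vector $z=(u_1,\dots,u_{D-1})$. Here $v=(A_0u_0,0,\dots,0)$, and $S$ is the symmetric part of the matrix with first block row $(A_1,\dots,A_{D-1})$ and zeros elsewhere. The conditional mean is $\operatorname{tr}S=\operatorname{tr}A_1=0$. The conditional variance is

$$\sigma^2=|v|^2+2\|S\|_F^2=|A_0u_0|^2+\sum_{j\ge1}\|A_j\|_F^2+\operatorname{tr}(A_1^2). \tag{10}$$

In an eigenbasis of $S$, this variable is a sum of independent terms $\mu(Z^2-1)+wZ$, each with characteristic function given by

$$E\,e^{\mathrm i(\mu(Z^2-1)+wZ)}=\exp\Big(-\mathrm i\mu-\tfrac12\log(1-2\mathrm i\mu)-\frac{w^2}{2(1-2\mathrm i\mu)}\Big).$$

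The exponent differs from $-\mu^2-w^2/2$ by at most $\frac43|\mu|^3+|\mu|w^2$. Scale by $\theta$ and add the exponents. Since the exponential is 1-Lipschitz on the left half-plane,

$$\Big|E\big[e^{\mathrm i\theta t^\top n}\mid\text{tokens},u_0\big]-e^{-\theta^2\sigma^2/2}\Big|\le|\theta|^3\,\|S\|\,\sigma^2. \tag{11}$$

It remains to check that $\|S\|=o_P(1)$ and $\sigma^2=\rho^2+o_P(1)$.

*The norm.* Let $j\ge1$. The matrix $A_j$ is normal, with eigenvalues $N^{-1/2}\sum_{k\ne K}t_j(a_k)c_k\omega^{k-K}$, where $\omega$ runs over the $N$ eigenvalues of $U$. In the fourth absolute moment of such a sum only paired indices survive, so that moment is at most $3/N^2$. Hence $E\|A_j\|^4\le3/N$, and $\|S\|\le\sum_{j\ge1}\|A_j\|=o_P(1)$.

*The variance.* The first term of (10) is $|Bu_0|^2/D+o_P(1)$, because $E|T_Ku_0|^2=c_K^2\to0$ and $E|Bu_0|^2=1$. The second equals $(1-c_K^2)(1-1/D)$, by (2) and the identity $\sum_{j\ge1}t_j(a)^2=1-1/D$. With $r_m=\operatorname{tr}(U^m)/N$, the third is

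$$\operatorname{tr}(A_1^2)=\sum_{k,l\ne K}t(a_k)\,t(a_l)\,c_kc_l\,r_{k+l-2K}. \tag{12}$$

Any $M$ consecutive matrices $U^m/\sqrt N$ are orthonormal in the Frobenius inner product. Bessel's inequality for $I/\sqrt N$ therefore gives $\sum r_m^2\le1$ over any $M$ consecutive values of $m$. In (12), terms belonging to different pairs $k<l$ are centered and uncorrelated, so the part with $k\ne l$ has mean square at most $2c_0^2$. By Cauchy–Schwarz, the part with $k=l$ is at most $\sqrt2\,c_0$ in absolute value. Both bounds tend to zero.

Thus $\sigma^2=\rho^2+o_P(1)$, with $g=u_0$ in (4). Since $E\rho^2=1$, the right side of (11) is $o_P(1)$. Bounded convergence proves (8).

#### 2.2.3 From crosstalk to accuracy

Since $E\rho^2=1$, every subsequence has a further subsequence along which $\rho$ converges in law to some $\rho_\infty\ge1/\sqrt2$. It suffices to prove (5) along these. Take the $Z_d$ independent of $\rho$ and $\rho_\infty$.

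By (8) and Lévy's continuity theorem, the differences $n_d-n_{d'}$ converge jointly in law to $\rho_\infty(Z_d-Z_{d'})$. By (7), the variables

$$s+\max_{d\ne d'}(h_d-h_{d'})\qquad\text{and}\qquad\rho\max_{d\ne d'}(Z_d-Z_{d'})$$

then have the same limit law. This law has no atoms, so both distribution functions converge uniformly. The first variable is less than $s$ with probability $p_{corr}$, and the second with probability $E\,P_D(s/\rho)$. This proves (5).

#### 2.2.4 The size of the correction

Put $q=1-1/D$ and $\beta=\sum_kc_k/\sqrt N$. Then

$$\|B\|\le\beta\le\sqrt{M/N}\le1,\qquad s\beta\le c_0\sum_kc_k=\frac{1+\lambda}{1+\lambda^M}\le2.$$

The variable $\rho^2$ is at least $q$ and has mean 1. Its variance is $2\|B^\top B\|_F^2/D^2\le2\beta^2/D^2$.

Let $\bar Z$ be the average of $Z_2,\dots,Z_D$. Then $P_D$ is the distribution function of the sum of $\max_{d>1}(Z_d-\bar Z)$ and the independent Gaussian $\bar Z-Z_1$, whose variance is $1/q$. Bounding that Gaussian's density and its derivative gives $|P_D'|\le0.4\sqrt q$ and $|P_D''|\le q/4$.

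The function $F(y)=P_D(s/\sqrt y)$ therefore satisfies $|F''(y)|\le(s^2/16+0.3\,s)/q^2$ for $y\ge q$. In its Taylor expansion at 1, the linear term has mean zero, so

$$|EF(\rho^2)-F(1)|\le\frac{s^2\beta^2/16+0.3\,s\beta^2}{(D-1)^2}.$$

The numerator is at most $0.85$. When $\lambda=1$ we have $s\beta=1$, and it is below $0.4$. This proves (6). ∎

### 2.3 VSA models and channel capacity

A permutation whose cycles all have length at least $M$ satisfies (B). The theorem thus covers *hyperdimensional computing* with bipolar, Gaussian or randomly sparsified centered codes.

The random keys of *holographic reduced representations* and random orthogonal matrices do not satisfy (B) exactly, and so do not satisfy the conditions of FKS exactly either. For Gaussian codes the same proof still applies, with error $O(s/D)+o(1)$ (Methods 4.2).

For $\lambda=1$, FKS measure the information per neuron by $(M/N)\,I(p_{corr})$, where

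$$I(p)=p\log_2(pD)+(1-p)\log_2\frac{D(1-p)}{D-1}\ \ge\ p\log_2D-1 .$$

Fix $\varepsilon>0$. Let $N\to\infty$ with $N/M\to2(1+\varepsilon)\ln D$, and then let $D\to\infty$. By a union bound, $\max_{d>1}Z_d\le\sqrt{2\ln D}$ with probability tending to 1. Hence $P_D(s)\to1$, and (6) gives $p_{corr}\to1$.

The limiting information is therefore at least $1/(2(1+\varepsilon)\ln2)\approx0.72/(1+\varepsilon)$ bits per neuron. In particular, half a bit per neuron is attained with a sufficiently large fixed alphabet.

## 3 Discussion

### 3.1 Why the proof is short

Reusing code vectors affects the crosstalk in two ways, and equation (9) separates them. Deviations from the mean code vector enter with centered random coefficients. Their contribution is spread over the spectrum of $U$ and becomes Gaussian. The mean code vector enters identically at every step, so it can build up in a few eigenmodes. Conditioning on it turns its contribution into a linear Gaussian term, which needs no limit theorem. It carries a fraction $1/D$ of the average noise power, which explains the small error in (6).

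### 3.2 Relation to earlier work

The formula (3) for VSA retrieval and the claim of universality are due to FKS. The integral itself is the classical probability of correctly detecting one of $D$ orthogonal signals in Gaussian noise. The constant $1/(2\ln2)$ is familiar from the same setting (Wozencraft and Jacobs, 1965).

The derivation in FKS and in its successor (Frady et al., 2018) takes fewer lines than ours, but it assumes the independence that is at issue. Methods 4.1 shows that this step cannot be justified in general. Kleyko et al. (2023) extend the formula to correlated scores and keep normality as an assumption. Thomas et al. (2021) and Clarkson et al. (2023) use concentration inequalities to obtain rigorous sufficient dimensions, which do not determine the accuracy curve. We know of no earlier complete proof of the formula.

Both analytic tools used here are classical. Lindeberg's replacement method was developed for polynomials by Rotar' (1979) and Mossel et al. (2010). The normality of quadratic forms with small eigenvalues goes back to Sevast'yanov (1961); see also de Jong (1987). Such central limit theorems do not apply directly to the scores when $M$ is proportional to $N$, because the limit need not be Gaussian. To our knowledge, the use of the decomposition (9), the exact law (5) and the bound (6) are new.

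### 3.3 Scope

The theorem treats the main setting of FKS: classification in linear networks, for sequences within the cycle time. It gives no rate for alphabets that grow quickly with $N$. We do not treat their extensions to detection, added noise, infinite streams or nonlinear neurons. We also leave out phasor codes, whose dependent real and imaginary parts fall outside their condition (7).

## 4 Methods

Nothing in this section is needed for the proof of the theorem.

### 4.1 Two examples that limit the formula

In both examples, $\lambda=1$, $M=N$, and $U$ is the cyclic shift, so $s=1$. Conditions (6)–(9) of FKS hold, the last for every lag below $N$.

*An error term is necessary.* Let $D=2$, with any code satisfying (A). Every entry of $B$ equals $1/N$, so $|Bg|^2=G^2$ for a standard Gaussian $G$. Since $P_2(s)=\Psi(s/\sqrt2)$, equation (5) gives

$$p_{corr}\to E\,\Psi\big((1+G^2)^{-1/2}\big).$$

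The second derivative of $y\mapsto\Psi(y^{-1/2})$ is $\Psi'(y^{-1/2})(3y-1)/(4y^{7/2})$, which is positive for $y\ge1$. By Jensen's inequality, the limit is strictly larger than $\Psi(2^{-1/2})=P_2(1)$. The two values are about $0.78$ and $0.76$.

*Centering is necessary.* Add a constant $b\ne0$ to every entry of a codebook $\Phi$ satisfying (A). Apart from a term common to all $d$, the score $h_d$ changes by $b\sum_i\Phi_{id}$. Divided by $\sqrt N$, these changes converge in law to independent nondegenerate Gaussians. The original score differences remain bounded in probability by Results 2.2.3. With probability tending to 1, the codebook alone therefore decides the winner, and $p_{corr}\to1/D$.

### 4.2 Random recurrent matrices

Let the code be Gaussian, with $\lambda=1$, $M\le N$ and $M\to\infty$. In place of (B), let $U$ be a random orthogonal matrix, independent of the code and the tokens, such that for a constant $C$

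$$|E\operatorname{tr}U^m|\le C,\qquad E(\operatorname{tr}U^m)^4\le C^2N^2\qquad\text{for all }m\ne0. \tag{13}$$

Put $\tau=\sum_{k\ne K}(\operatorname{tr}T_k)^2$. We show that (5) holds with $\rho^2$ replaced by $\rho^2+\tau/D$, and that

$$|p_{corr}-P_D(s)|\le(1+C)\,s/D+o(1). \tag{14}$$

By (13), we have $Er_m^2\le C/N$ for $m\ne0$, as well as $E|Bg|^2\le1+C$ and $E\tau\le C$. Follow Results 2.2.2, conditioning also on $U$. The bound on $\|S\|$ holds for every orthogonal $U$.

In $\|A_j\|_F^2$ for $j\ge1$, and in (12), the parts with $k\ne l$ have mean square $O(1/M+1/N)$. The part of (12) with $k=l$ has mean absolute value $O(N^{-1/2})$. Hence $\sigma^2=\rho^2+o_P(1)$ as before.

The conditional mean is now $\operatorname{tr}A_1=\sum_{k\ne K}t(a_k)\operatorname{tr}T_k$. Applying (11) to the centered variable shows that the conditional characteristic function is

$$e^{\mathrm i\theta\operatorname{tr}A_1}\,e^{-\theta^2\rho^2/2}+o_P(1).$$

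Given $U$ and $u_0$, the number $\rho$ is fixed, and $\operatorname{tr}A_1$ is a sum of independent centered terms with total variance $\tau/D$. Also $\max_{k\ne K}|\operatorname{tr}T_k|=o_P(1)$, because $\sum_{k\ne K}E(\operatorname{tr}T_k)^4\le C^2/M$. By Lindeberg's central limit theorem, averaging over the tokens turns the first factor into $e^{-\theta^2\tau/(2D)}+o_P(1)$.

Results 2.2.3 now applies with the new noise level. The bound (14) follows from $|F'|\le0.4\,s$ on $[q,\infty)$ and $E|\rho^2+\tau/D-1|\le(2+2C)/D$.

It remains to check (13) for the two standard models.

*Circular convolution with a unitary key.* If the free Fourier phases $\phi_j$ are independent and uniform, then $\operatorname{tr}U^m$ equals $2\sum_j\cos(m\phi_j)$ plus at most two terms $\pm1$. The cosines are independent, centered and bounded, which gives (13).

*Haar orthogonal matrices.* The same expression holds with the eigenangles $\phi_j\in(0,\pi)$. Given $\det U$, these form a determinantal process with a projection kernel and at most $N/2$ points (Meckes, 2019, Section 3.2). Its intensity is

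$$\frac1{2\pi}\Big(N-1\pm\frac{\sin((N-1)\phi)}{\sin\phi}\Big).$$

The statistic $f=\sum_j\cos(m\phi_j)$ therefore has $|Ef|\le1/2$, and it changes by at most 1 when a point is added or removed. For any statistic with that Lipschitz property, Pemantle and Peres (2014, Theorem 3.5) give

$$\Pr(|f-Ef|\ge y)\le5\exp\Big(-\frac{y^2}{16(y+2\nu)}\Big),$$

where $\nu$ is the expected number of points. Integrating gives $E(f-Ef)^4=O(N^2)$, and (13) follows.
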